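# Uniform List Recovery in Polynomial Time from High-Precision Gaussian Observations with Arbitrary Known Finite-to-One Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing uniform guarantees for efficient recovery in the Gaussian single-index model depend on regularity or on the special form of the link. We show that neither is needed when the links are known and finite-to-one and the data are given to polynomially many digits. Let $A$ be an $m\times n$ Gaussian matrix, with $\ell\ge2$ and $m-n\ge C\log(m\ell)$. With high probability, simultaneously for all links that are at most $\ell$-to-one, at most $\ell^{Cm/(m-n)}$ signals share the same observations. Given the preimages of the observations, a deterministic algorithm returns a list of that size which contains, to $b$ bits, every such signal in the unit ball. It runs in time $\ell^{Cm/(m-n)}\mathrm{poly}(m,\ell,b)$, which is polynomial when $m\ge(1+\varepsilon)n$ for fixed $\varepsilon>0$. Both the signal and the links may depend on $A$, and the exponent is optimal up to the constant. For a fixed piecewise strictly monotone link with at most $2^{cn}$ pieces, $2n-1$ noiseless observations give polynomial-time recovery of all unit signals up to sign, even if their order is lost. We also solve noiseless unlabeled sensing, uniformly and in polynomial time, at its identifiability threshold $m=2n$.

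## 1 Introduction

Let a signal $x\in\mathbb R^n$ be observed through
$$y_i=f_i(a_i^Tx),\qquad i=1,\dots,m,\tag{1}$$
where $a_1^T,\dots,a_m^T$ are the rows of a standard Gaussian matrix $A$. A recovery guarantee is *uniform* if one draw of $A$ serves all signals, so that $x$ may depend on $A$.

Genzel and Stollenwerk (2023) proved uniform guarantees for the generalized Lasso of Plan and Vershynin (2016). Abdalla, Balan and Chen (2026) sharpened the rates for discontinuous links. They organized the subject around the restricted approximate invertibility condition (RAIC), which they regard as the nonlinear counterpart of the restricted isometry property (RIP). Chen and Maleki (2026) carry this program to instance optimality.

The analogy has a gap. RIP is a property of $A$ alone, whereas RAIC involves the link and a gradient chosen for it. The general theorem of Abdalla et al. needs a piecewise Lipschitz link that is independent of $A$ and correlated with the identity. It leaves an error of order $m^{-1/2}$ even when the data determine $x$. For links without low-order correlations, statistical query algorithms need a superlinear number of observations even for one signal (Damian et al., 2024). This suggests a question. *Is there a property of $A$ alone, satisfied with $O(n)$ Gaussian rows, under which every link can be inverted efficiently for every signal?*

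We answer it positively for known finite-to-one links and high-precision data. If $f_i$ is at most $\ell$-to-one, then (1) says precisely that
$$a_i^Tx\in S_i:=f_i^{-1}(y_i),\qquad |S_i|\le\ell .$$
Every family of lists arises from some links. The problem is therefore to intersect the range of $A$ with an adversarial product set $S_1\times\dots\times S_m$, which is called list recovery in coding theory. Exhaustive search examines $\ell^n$ candidates. Our main result, Theorem 4.2, solves every instance in time
$$\ell^{Cm/(m-n)}\,\mathrm{poly}(m,\ell,\text{number of digits}),$$
provided $m-n\ge C\log(m\ell)$. The exponent has the right order, because some instances have $\ell^{\lfloor m/(m-n+1)\rfloor}$ solutions.

The exponent does not depend on $\ell$, and $\ell$ may far exceed $m$. This lets the lists absorb other uncertainty. For example, each sensor may use an unknown member of a known dictionary of polynomially many links. The observations may also arrive in an unknown order, which multiplies $\ell$ by $m$. Theorems 4.3 and 4.4 give unique recovery in the latter situation from about $2n$ observations.

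These results do not replace the statistical theory cited above. They do not cover fully unknown links or quantizers, and they tolerate only exponentially small dense noise. For sparse signals with $m\ll n$, we need a product of two Gaussian matrices.

The proof begins with lattice reduction, as do earlier results for a fixed signal and a specific link (see Section 5). Those results show that the lattice has no spurious short vectors. That approach fails for adversarial lists, whose short vectors can span a space of dimension close to $m\ell$. We keep all the short vectors and put a new Euclidean metric on their span. In this metric the measurements form a tight frame, and a branching gradient descent finds all solutions. The main difficulty is to show that the metric controls the signal. We do so by a moment comparison for Gaussian matrices with matrix coefficients.

Section 2 introduces our condition on $A$, and Section 3 shows that it implies recovery. Section 4 states the Gaussian results. Section 5 discusses related work and Section 6 treats robustness. The deferred proofs are in Appendices A–C.

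## 2 Lattice Reduction and RBC

We write $\|\cdot\|$ for the Euclidean and operator norms, and $C,c$ for positive absolute constants. Let $\Pi$ be the orthogonal projection onto $\mathrm{range}(A)^\perp$. Throughout, $\ell\ge2$ and
$$p=m-n,\qquad N=m\ell,\qquad q=\lfloor c_0p\rfloor ,$$
where $c_0$ is the constant of Lemma A.1. The basic assumption is
$$m-n\ge C_0\log(m\ell)\tag{2}$$
for a large absolute constant $C_0$. It ensures that $N\le2^q$ and that $q,m,N$ exceed any prescribed absolute constant. We use these facts freely.

A precision $\delta$ is *admissible* if $\delta=16^{-j}$ for an integer $j\ge N^5$. Thus $\delta^{-1/4}=2^j$ dominates every factor of the form $2^{O(N^4)}$. Algorithms access real inputs by requesting digits, and running times count bit operations.

**Definition 2.1.** A vector $x$ is *$\delta$-consistent* with $S_1,\dots,S_m\subset\mathbb R$ if $\|x\|\le1$ and $\mathrm{dist}(a_i^Tx,S_i)\le\delta$ for all $i$.

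Store the lists as $s=(s_1,\dots,s_m)\in(\mathbb R^\ell)^m$. For $z=(z_1,\dots,z_m)\in(\mathbb Z^\ell)^m$, put $c_s(z)=(s_i^Tz_i)_{i\le m}$. We call $z$ a *selector* if each $z_i$ is a standard basis vector. A consistent signal gives a selector for which $\Pi c_s(z)$ is tiny. Such vectors are captured by the following lemma.

**Lemma 2.1** (Lenstra, Lenstra and Lovász, 1982)**.** *Given a rational basis of a lattice of rank $N$ and a rational $R>0$, one can find in polynomial time $r\ge0$ independent lattice vectors of length at most $2^{N/2}R$ whose span contains every lattice vector of length at most $R$.*

*Proof.* Compute a reduced basis $v_1,\dots,v_N$. Its Gram–Schmidt vectors satisfy $\|v_a\|^2\le2^{k-1}\|v_k^*\|^2$ for $a\le k$. Keep $v_1,\dots,v_r$, where $r$ is the last index with $\|v_r^*\|\le R$, or $r=0$ if there is none. A lattice vector whose last nonzero coefficient has index $k>r$ has length at least $\|v_k^*\|>R$. □

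A *profile* is a matrix $Z\in\mathbb Z^{N\times r}$, $1\le r\le N$, whose entries are at most $2^N$ in absolute value. Note that $\|Z\|\le4^N$. Its row blocks are denoted by $Z_1,\dots,Z_m\in\mathbb Z^{\ell\times r}$. Let $Y_{Z,s}\in\mathbb R^{m\times r}$ have rows $s_i^TZ_i$, so that $Y_{Z,s}w=c_s(Zw)$.

**Definition 2.2** (Restricted balancing condition)**.** The matrix $A$ satisfies $\mathrm{RBC}(\ell)$ if $4^{-m^2}\le\sigma_{\min}(A)\le\|A\|\le4m$ and the following holds. For every profile $Z$ and admissible $\delta$, there are symmetric $\ell\times\ell$ matrices $G_i$ with $2\delta^3I\preceq G_i\preceq I$ such that
$$Q_0=\frac1q\Big(\sum_{i=1}^mZ_i^TG_iZ_i+\delta^2I\Big)$$
satisfies

- (B1) $Z_i^TG_iZ_i\preceq Q_0$ for all $i$;
- (B2) for every $s\in\mathbb R^N$, the matrix $Y=Y_{Z,s}$ obeys
$$Y^TY\preceq\delta^{-1/4}\big(\|s\|^2+\delta^{-2}\|\Pi Y\|_F^2\big)\,Q_0 .$$

**Remark 2.1.** No link appears in the definition. By (B1), each direction receives at most a $1/q$ share of its weight from any one measurement. By (B2), the metric controls $Yw$ whenever the columns of $Y$ are close to the range of $A$. ◊

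## 3 Unified Approach

We first describe a search procedure. Let $L_1,\dots,L_M$ be linear maps from a Euclidean space $E\neq\{0\}$ to other Euclidean spaces, with all norms written $|\cdot|$. Assume
$$|L_ih|\le|h|,\qquad\sum_{i=1}^M|L_ih|^2=q|h|^2\qquad(h\in E).\tag{3}$$
Let $T_i$ be a nonempty set of at most $\ell$ points in the target space of $L_i$. Put $\kappa=M/q\ge1$ and
$$F(u)=\frac1q\sum_{i=1}^M\mathrm{dist}(L_iu,T_i)^2 .$$
By (3), $\sqrt F$ is 1-Lipschitz.

**Theorem 3.1** (Branching descent)**.** *Assume (3), with the maps, inner products and sets given by rational data. For rational $R,\sigma>0$, let*
$$\mathcal W=\{w:\ |w|\le R,\ \ \mathrm{dist}(L_iw,T_i)\le\sigma\text{ for all }i\}.$$
*A deterministic algorithm finds at most $16\ell^{2\kappa}$ points such that every $w\in\mathcal W$ is within $324\kappa\sigma$ of one of them. Its running time is $\ell^{C\kappa}$ times a polynomial in the input length.*

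The proof needs a packing bound that does not depend on the dimension.

**Lemma 3.1.** *Assume (3). If $J$ points have pairwise distances at least $4\rho>0$ and each satisfies $F\le\rho^2$, then $J\le16\ell^{2\kappa}$.*

*Proof.* For a finitely supported random vector $V$ and an independent standard Gaussian $g$, let $I_V(\tau)$ be the mutual information between $V$ and $\sqrt\tau V+g$. Let $e_V(\tau)$ be the minimum mean square error in estimating $V$ from $\sqrt\tau V+g$. The identity of Guo, Shamai and Verdú (2005) states that $I_V(\tau)=\frac12\int_0^\tau e_V$.

Let $U$ be uniform on the given points, and let $\hat U=\mathbb E[U\mid\sqrt\tau U+g]$. Since $L_i$ is a contraction, the Gaussian observation of $L_iU$ can be simulated by applying $L_i$ to $\sqrt\tau U+g$ and adding independent noise. Hence $\mathbb E|L_i(U-\hat U)|^2\le e_{L_iU}(\tau)$. Summing over $i$, using (3) and integrating, we get
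$$qI_U(\tau)\le\sum_iI_{L_iU}(\tau).$$
Now condition on a nearest point of $T_i$ to $L_iU$, which has entropy at most $\log\ell$. This gives $I_{L_iU}(\tau)\le\log\ell+\frac\tau2\mathbb E\,\mathrm{dist}(L_iU,T_i)^2$. Therefore
$$I_U(\tau)\le\kappa\log\ell+\tau\rho^2/2 .$$

Take $\tau=\rho^{-2}\log J$. Nearest-point decoding of $U$ fails with probability at most $Je^{-\tau(4\rho)^2/8}=1/J$. Fano's inequality then gives $I_U(\tau)\ge\log J-\log4$. Thus $\frac12\log J\le\kappa\log\ell+\log4$. □

*Proof of Theorem 3.1.* Put $R_i=I-L_i^*L_i$. These are positive semidefinite contractions, and (3) gives $\frac1M\sum_iR_i^2\preceq(1-1/\kappa)I$. For a word $\omega=(i_1,\dots,i_k)$, write $R_\omega=R_{i_k}\cdots R_{i_1}$. Let $H_k$ be the average of $R_\omega^*R_\omega$ over all words of length $k$. Then
$$H_{k+1}=\frac1M\sum_iR_iH_kR_i,\qquad H_k\preceq e^{-k/\kappa}I .$$

We compute sets $\Omega_k$ of at most $(\dim E)^2+1$ words with $H_k\in\mathrm{conv}\{R_\omega^*R_\omega:\omega\in\Omega_k\}$. Given $\Omega_k$, the words $(i,\omega)$ with $\omega\in\Omega_k$ represent $H_{k+1}$ as a convex combination. A basic feasible solution of the corresponding linear program yields $\Omega_{k+1}$. With $t=\lceil8\kappa\rceil$, we obtain
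$$\min_{\omega\in\Omega_t}|R_\omega h|\le e^{-4}|h|\le|h|/36\qquad(h\in E).\tag{4}$$

The algorithm maintains a set $\mathcal L$ that covers $\mathcal W$ at radius $\rho$. Initially $\mathcal L=\{0\}$ and $\rho=R$. While $\rho\ge36t\sigma$, it does the following.

1. For each $u\in\mathcal L$ and $\omega\in\Omega_t$, apply along $\omega$ the gradient steps $u\mapsto u-L_i^*(L_iu-v)$, trying every $v\in T_i$ at every step.
2. Discard the resulting points with $F>(\rho/9)^2$.
3. Replace $\mathcal L$ by a maximal $4\rho/9$-separated subset of the remaining points, and halve $\rho$.

Let $w\in\mathcal W$, and let $u\in\mathcal L$ be within $\rho$ of $w$. When $v$ is nearest to $L_iw$, a step changes the error $h$ to $R_ih$ plus a vector of norm at most $\sigma$. By (4), some point produced in Step 1 is within $\rho/36+t\sigma\le\rho/18$ of $w$. At that point $\sqrt F\le\rho/18+\sqrt\kappa\,\sigma\le\rho/9$, so it survives Step 2. The new set therefore has a point within $\rho/18+4\rho/9=\rho/2$ of $w$.

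Lemma 3.1 bounds $|\mathcal L|$ by $16\ell^{2\kappa}$ in every round. The final radius is less than $36t\sigma\le324\kappa\sigma$. There are polynomially many rounds, and each point has at most $|\Omega_t|\ell^t$ descendants per round. All steps come from one finite family of rational affine maps, so bit lengths grow linearly with the number of steps. □

We can now show that RBC suffices for recovery.

**Theorem 3.2.** *Assume (2), and let $A$ satisfy $\mathrm{RBC}(\ell)$. Given $A$, lists $S_i$ of size at most $\ell$ and an admissible $\delta$, a deterministic algorithm returns at most $\ell^{Cm/p}$ vectors such that every $\delta$-consistent $x$ is within $\sqrt\delta$ of one of them. It runs in time $\ell^{Cm/p}\log^C(1/\delta)$.*

*Proof.* **Step 1: Find a profile.** Round the list entries to multiples of $\delta$, with error at most $\delta$. Discard those outside $[-5m,5m]$ and pad with zeros. This gives a rational $s$ with $\|s_i\|\le5N$, and hence $\|c_s(z)\|\le5N\|z\|$. Every $\delta$-consistent $x$ has a selector $z$ with
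$$\|c_s(z)-Ax\|\le2\sqrt m\,\delta.\tag{5}$$

Compute a rational $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|\le\delta$, and form the lattice
$$\{(z,\ \delta^{-1}\tilde\Pi c_s(z)):z\in\mathbb Z^N\}.$$
A selector obeying (5) gives a lattice vector of length at most $(3+5N)\sqrt m\le N^2$. Apply Lemma 2.1 with $R=N^2$. If $r=0$, no signal is $\delta$-consistent and we stop.

Otherwise, the returned vectors have length at most $2^N$. Their first components are the columns of a profile $Z$ of full column rank. Let $Y=Y_{Z,s}$. Each column of $\Pi Y$ has norm at most $(1+5N)2^N\delta$, so
$$\|s\|^2+\delta^{-2}\|\Pi Y\|_F^2\le8^N\le\delta^{-1/4}.\tag{6}$$
Every selector obeying (5) equals $Zw$ for some $w$. Since $\det(Z^TZ)\ge1$ and $\|Z\|\le4^N$, we have $\sigma_{\min}(Z)\ge4^{-N(N-1)}$. Thus $\|w\|\le4^{N^2}$.

**Step 2: Find a metric.** Consider symmetric matrices $G_1,\dots,G_m$, and put $Q=\frac1q(\sum_iZ_i^TG_iZ_i+2\delta^2I)$. We solve the semidefinite system
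$$\delta^3I\preceq G_i\preceq2I,\qquad Z_i^TG_iZ_i\preceq Q,\qquad Y^TY\preceq\delta^{-1/2}Q.\tag{7}$$
By (6), the matrices supplied by RBC solve it, with $Q=Q_0+\delta^2I/q$.

Perturb each of these matrices by at most $\delta^3$ in norm. Each $Z_i^TG_iZ_i$, and also their sum, changes by at most $16^N\delta^3\le\delta^2/(2q)$. So (7) still holds. The feasible set is thus bounded, contains a ball of radius $\delta^3$, and has an exact polynomial-time separation oracle. The ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1) finds a rational feasible point in polynomial time.

**Step 3: Descend.** Equip $E=\mathbb R^r$ with the inner product $Q$. For $i\le m$, let $L_i=Z_i$ map into $\mathbb R^\ell$ with inner product $G_i$, and let $T_i=\{e_1,\dots,e_\ell\}$. Add $q$ further maps. Each is the identity into $\mathbb R^r$ with inner product $(2\delta^2/q)I$, and has $T_i=\{0\}$. By (7) and the definition of $Q$, condition (3) holds with $\kappa=(m+q)/q\le Cm/p$.

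Each vector $w$ from Step 1 belongs to $\mathcal W$ with $\sigma=4^{N^2}\delta$ and $R=m$. Indeed, $Z_iw\in T_i$ for $i\le m$, the added maps have $|L_iw|\le\sigma$, and $|w|^2\le(2m+2)/q$.

Run the algorithm of Theorem 3.1. For each output $u$, return $A^\dagger Yu$ computed to accuracy $\delta$. If $|u-w|\le324\kappa\sigma$, then (5) and (7) give
$$\|x-A^\dagger Yu\|\le4^{m^2}\big(\|Ax-Yw\|+\|Y(w-u)\|\big)\le4^{m^2}\big(2\sqrt m\,\delta+324\kappa\,4^{N^2}\delta^{3/4}\big)\le\tfrac12\sqrt\delta .$$
The bounds on size and time follow from Theorem 3.1 and $\log(1/\delta)\ge N^5$. □

## 4 Single-Index Model

Except in Section 4.4, $A$ now has independent $N(0,1)$ entries.

### 4.1 Uniform RBC

**Theorem 4.1.** *Under (2), $A$ satisfies $\mathrm{RBC}(\ell)$ with probability at least $1-2^{-m^2}$.*

The proof is in Appendix A.

### 4.2 General Uniform Recovery Guarantees

**Theorem 4.2** (All signals and all links)**.** *Let $\ell\ge2$ and $m-n\ge C_0\log(m\ell)$. With probability at least $1-2^{-m^2}$, the following statements hold for all sets $S_1,\dots,S_m\subset\mathbb R$ of size at most $\ell$.*

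1. *At most $\ell^{Cm/(m-n)}$ vectors $x\in\mathbb R^n$ satisfy $a_i^Tx\in S_i$ for all $i$.*
2. *For every $\delta=16^{-j}$ with integer $j\ge(m\ell)^5$, a deterministic algorithm returns at most $\ell^{Cm/(m-n)}$ vectors in time $\ell^{Cm/(m-n)}j^C$. Every $\delta$-consistent $x$ is within $\sqrt\delta$ of one of them.*

*In particular, this applies to (1) with $S_i=f_i^{-1}(y_i)$, for all signals in the unit ball and all links that are at most $\ell$-to-one.*

*Proof.* Part 2 follows from Theorems 4.1 and 3.2. For part 1, the solution set is finite because $A$ is injective. Rescale the lists so that it lies in the unit ball, and let $\delta\to0$ in part 2. □

The next statement is the real version of a known lower bound for linear codes (see Li and Shagrithaya, 2025).

**Proposition 4.1.** *For every injective $A\in\mathbb R^{m\times n}$, there are lists of size at most $\ell$ with at least $\ell^{\lfloor m/(m-n+1)\rfloor}$ exact solutions in the unit ball.*

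*Proof.* Choose $\lfloor m/(m-n+1)\rfloor$ disjoint sets $I$ of $m-n+1$ rows. For each one, take a short nonzero $x_I$ orthogonal to the other $n-1$ rows. The vectors $Ax_I$ are nonzero and have disjoint supports. The signals $\sum_Ik_Ix_I$ with $k_I\in\{0,\dots,\ell-1\}$ are therefore distinct, and each row takes at most $\ell$ values on them. □

**Remark 4.1.** Under (2), the worst-case number of solutions is thus $\ell^{\Theta(m/(m-n))}$. Our running time is polynomial in that number and in the precision. When $\ell=m$, the number is polynomial exactly when $m-n\gtrsim m$. ◊

### 4.3 Unique Recovery under Piecewise Monotone Links

Links chosen after $A$ can merge any $\ell$ signals, so Theorem 4.2 has to return a list. For a link fixed in advance, about $2n$ observations identify the line through the signal.

**Assumption 4.1.** The set $\mathcal D\subset[-4m,4m]$ is a union of at most $\ell$ disjoint intervals, where single points are allowed. The function $f:\mathcal D\to\mathbb R$ does not depend on $A$ and is strictly monotone on each interval.

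No continuity is required. When $\mathcal D=[-4m,4m]$, the event $\|A\|\le4m$ ensures that $Ax\in\mathcal D^m$ throughout the unit ball.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $m\ge C\log(m\ell)$. Suppose also that either*

- *$\mathcal X=\mathbb S^{n-1}$ and $m\ge2n-1$, or*
- *$\mathcal X=\{x:\frac14\le\|x\|\le1\}$ and $m\ge2n+1$.*

*With probability at least $1-2^{1-m^2}$, we have $\|A\|\le4m$, and the following holds for all integers $b\ge1$ and all $x\in\mathcal X$ with $Ax\in\mathcal D^m$. Given the sets $f^{-1}(f(a_i^Tx))$ in an arbitrary unknown order, a deterministic algorithm finds $x/\|x\|$, up to sign and an error of $2^{-b}$, in time $\mathrm{poly}(m,\ell,b)$.*

The proof is in Appendix B.

**Remark 4.2** (Modulo measurements)**.** The link $m_\lambda(t)=t-2\lambda\lfloor(t+\lambda)/(2\lambda)\rfloor$ satisfies Assumption 4.1 with $\ell\le4m/\lambda+2$. Theorem 4.3 therefore applies for $2^{-cm}\le\lambda\le1$ and large $m$, with cost polynomial in $1/\lambda$. Least squares sees only the correlation of the link with the identity. The Fourier series of $m_\lambda$ gives
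$$\mathbb E[g\,m_\lambda(g)]=2\sum_{k\ge1}(-1)^{k+1}e^{-\pi^2k^2/(2\lambda^2)},\qquad g\sim N(0,1),$$
which is exponentially small in $\lambda^{-2}$. The value $1$ in Appendix C of Abdalla et al. (2026) omits the contribution of the jumps. ◊

Flat pieces cost only a constant factor in $m$.

**Corollary 4.1.** *Let $f:\mathbb R\to\mathbb R$ be constant or strictly monotone on each interval of a finite partition, and suppose it is not a step function. There is a constant $C_f$ such that, for $n\ge C_f$ and $m=\lceil C_fn\rceil$, the following holds with probability at least $1-2e^{-n}$. Every $x\in\mathbb S^{n-1}$ can be found, up to sign and an error of $2^{-b}$, in time polynomial in $n$ and $b$. The input consists of $A$ and those sets $f^{-1}(y_i)$ that are finite, together with their indices.*

*Proof.* There is a nondegenerate interval $J$ on which $f$ takes only values with finite preimage. The sets $\{a:a^Tx\in J\}$ form a class of VC dimension $O(n)$. By the VC inequality, with probability at least $1-e^{-n}$, every unit $x$ gives at least $2n-1$ finite preimages.

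Apply Theorem 4.3 to $2n-1$ of these rows, with $f$ restricted to its strictly monotone pieces. That theorem holds for all submatrices of this size, except with probability $2^{m+1-(2n-1)^2}\le e^{-n}$. □

A step function has finitely many possible observation vectors and cannot permit exact recovery when $n\ge2$. So within this class of links, exact recovery up to sign is efficient whenever it is possible at all.

### 4.4 Uniform Sparse Recovery with a Product Ensemble

**Corollary 4.2.** *Let $d\ge Ck\log(en/k)$ and $m=2d+1\ge C\log(m\ell)$. Let $f$ satisfy Assumption 4.1 with $\mathcal D=[-4m,4m]$. Take the sensing matrix $G\Phi$, where $G\in\mathbb R^{m\times d}$ and $\Phi\in\mathbb R^{d\times n}$ have independent $N(0,1)$ and $N(0,\frac1{4d})$ entries, respectively. With probability at least $1-Ce^{-cd}$, every $k$-sparse unit vector can be found from $G$, $\Phi$ and the preimages of its observations, up to sign and an error of $2^{-b}$, in time $\mathrm{poly}(n,m,\ell,b)$.*

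*Proof.* With the stated probability, $2\Phi$ has RIP of order $3k$ with a small constant. Hence $\frac14\le\|\Phi x\|\le1$ for all the signals concerned. Theorem 4.3, applied to $G$, approximates $\pm\Phi x/\|\Phi x\|$ to any accuracy $\eta$. Iterative hard thresholding then returns $\pm x/\|\Phi x\|$ with error $O(\eta)$ after $O(\log(1/\eta))$ steps (Blumensath and Davies, 2009). It remains to normalize. □

### 4.5 Unlabeled Sensing at the Identifiability Threshold

In unlabeled sensing one observes the entries of $Ax$ in an unknown order. Unnikrishnan, Haghighatshoar and Vetterli (2018) proved that, for $m\ge2n$, almost surely every $x$ is determined by these data. They also showed that $2n$ cannot be lowered when $n\ge2$.

**Theorem 4.4.** *Let $m\ge\max\{2n,C\}$. With probability at least $1-2^{-m}$, the following holds for all $\|x\|\le1$, all permutation matrices $P$ and all integers $b\ge1$. Given $A$ and $PAx$, a deterministic algorithm finds $x$ with error at most $2^{-b}$ in time $\mathrm{poly}(m,b)$.*

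The proof is in Appendix C.

## 5 Nonlinear Observations via Lattices and Lists

**Lattice methods.** The closest algorithmic results concern a signal that is fixed before $A$ is drawn. Andoni et al. (2017) treated phase retrieval and correspondence retrieval. Hsu, Shi and Sun (2017) treated unlabeled sensing, and Song, Zadik and Bruna (2021) treated the cosine link and phase retrieval. For a single signal these methods need only about $n+1$ observations. Gamarnik, Kızıldağ and Zadik (2021) treated signals with discrete entries. Bleichenbacher and Nguyen (2000) used a lattice of selectors for polynomial interpolation with random lists.

To our knowledge, no earlier polynomial-time algorithm handles worst-case lists for a Gaussian matrix, or unlabeled sensing for all signals at $m=2n$. For worst-case matrices the latter problem is NP-hard (Pananjady et al., 2018).

**List recovery.** Brakensiek, Chen, Dhar and Zhang (2026) introduced Brascamp–Lieb inequalities into list recovery. For constant $\ell$, they bounded the number of solutions polynomially in $\ell$ for random linear codes over large finite fields, also allowing a fraction of errors. They asked whether their bounds can be made algorithmic. Hair and Sahai (2026) allow nearly exponential $\ell$ for codes of fixed dimension. Both results are combinatorial. Theorem 4.2 concerns the zero-error problem over $\mathbb R$. It supplies an algorithm and allows exponentially large $\ell$ at constant rate.

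**Origin of the tools.** Lemma 3.1 is a metric version of the entropy argument of Brakensiek et al., proved by the method of Verdú and Guo (2006). The union bound over profiles is in the spirit of Levi, Mosheiff and Shagrithaya (2025). The metric in Appendix A is a regularized form of the scalings of Forster (2002) and Garg et al. (2018). Lemma A.1 combines estimates for operator-valued Wick sums (Haagerup and Thorbjørnsen, 1999; Buchholz, 2001) with comparison to a smaller Gaussian matrix (Bandeira and van Handel, 2016). The covering argument in Appendix B is of the kind used by Sauer, Yorke and Casdagli (1991).

## 6 Robustness

Theorem 4.2 tolerates an adversarial error $\delta$ in every list, but $\delta$ must be exponentially small. There is evidence that some strong restriction is necessary. Song et al. (2021), building on Bruna et al. (2021), showed that efficiently learning a cosine link of frequency of order $\sqrt n$ under inverse-polynomial noise would give quantum algorithms for worst-case lattice problems.

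A few lists may be entirely wrong.

**Proposition 6.1.** *Let $p\ge2C_0\log(m\ell)$, and let $1\le t\le p/2$ be an integer. With probability at least $1-2^{-m}$, part 2 of Theorem 4.2 extends to signals that are $\delta$-consistent with all but $t$ lists. The bounds on size and time gain a factor $(Cm/p)^t$.*

*Proof.* Split the rows into at most $5tm/p$ groups of size at most $\lfloor p/(2t)\rfloor$. Delete $t$ groups in each of the at most $(5em/p)^t$ possible ways, and decode the remaining rows. One of these choices deletes all the wrong lists. Each submatrix has at least $n+p/2\ge m/2$ rows. Theorem 4.2 holds for all of them, except with probability $2^m2^{-m^2/4}\le2^{-m}$. □

For $m\ge(1+\varepsilon)n$, this handles $O(\log m)$ corruptions in polynomial time. We do not obtain a constant fraction.

## A Proof of Theorem 4.1 (Uniform RBC)

We use the inequality of Carbery and Wright (2001, Theorem 8). For a nonzero polynomial $P$ of degree at most $d$ in independent standard Gaussian variables,
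$$\mathbb P\big(|P|\le\epsilon^d\|P\|_{L^2}\big)\le Cd\epsilon\qquad(\epsilon>0).\tag{8}$$

The range of $A$ is a uniformly distributed $n$-dimensional subspace of $\mathbb R^m$. So is the kernel of a standard Gaussian matrix $B\in\mathbb R^{p\times m}$. We couple the two matrices so that these subspaces coincide, which gives $B=B\Pi$. Denote the columns of $B$ by $\beta_1,\dots,\beta_m$.

### A.1 Choosing the metric

Fix a profile $Z$ and an admissible $\delta$. Let $\Sigma\succ0$ minimize
$$\sum_{i=1}^m\log\det(I+Z_i\Sigma Z_i^T)+\delta^2\operatorname{tr}\Sigma-q\log\det\Sigma .$$
A minimizer exists, because the first sum is nonnegative and the remaining terms tend to infinity when an eigenvalue tends to $0$ or $\infty$. It does not depend on $A$ or $B$.

Put $G_i=(I+Z_i\Sigma Z_i^T)^{-1}$. The first-order condition is
$$\sum_iZ_i^TG_iZ_i+\delta^2I=q\Sigma^{-1}.$$
Thus $Q_0=\Sigma^{-1}$ and $\Sigma\preceq q\delta^{-2}I$. It follows that
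$$I\succeq G_i\succeq(1+16^Nq\delta^{-2})^{-1}I\succeq2\delta^3I .$$
The matrices $M_i=\Sigma^{1/2}Z_i^TG_i^{1/2}$ satisfy
$$M_i^TM_i=I-G_i,\qquad\sum_iM_iM_i^T=qI-\delta^2\Sigma\preceq qI.\tag{9}$$
In particular $M_iM_i^T\preceq I$, which is (B1).

### A.2 A moment comparison

The next lemma allows the coefficient dimension $r$ to be exponential in $q$. This is why (2) is only logarithmic in $\ell$.

**Lemma A.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1\le q\le c_0p$ be an integer, and let $r\le2^q$. Let $M_1,\dots,M_m\in\mathbb R^{r\times\ell}$ satisfy $\|M_i\|\le1$ and $\sum_iM_iM_i^T\preceq qI$. Then the symmetric matrix $\Delta$ with blocks*
$$\Delta_{ii'}=\big(\langle\beta_i,\beta_{i'}\rangle-p\mathbb 1_{i=i'}\big)M_i^TM_{i'}$$
*satisfies $\|\Delta\|\le p/2$ with probability at least $1/2$.*

*Proof.* Put $P_i=M_iM_i^T$ and $k=2q$. With the convention $i_{k+1}=i_1$,
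$$\mathbb E\operatorname{tr}\Delta^k=\sum_{i_1,\dots,i_k}\operatorname{tr}(P_{i_1}\cdots P_{i_k})\;\mathbb E\prod_{a=1}^k\big(\langle\beta_{i_a},\beta_{i_{a+1}}\rangle-p\mathbb 1_{i_a=i_{a+1}}\big).$$
Expand the inner products and apply Wick's formula. The expectation on the right becomes a sum over pairings of the $2k$ Gaussian factors. The centering removes exactly the pairings that match the two factors of a single inner product. Each remaining pairing contributes a power of $p$, times the indicator that $a\mapsto i_a$ is constant on the blocks of some partition $\pi$ of $\{1,\dots,k\}$. Therefore
$$\mathbb E\operatorname{tr}\Delta^k=\sum_\pi\gamma_\pi\operatorname{tr}W_\pi,\qquad W_\pi=\sum_{i\text{ constant on the blocks of }\pi}P_{i_1}\cdots P_{i_k}.\tag{10}$$
The coefficients $\gamma_\pi$ are nonnegative and depend only on $\pi$ and $p$. Different blocks may carry the same index.

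We claim that $\|W_\pi\|\le q^{|\pi|}$, where $|\pi|$ is the number of blocks. Read the product from right to left. For each block that has been started but not finished, keep a tensor factor $\mathbb R^m$ that records its index. This writes $W_\pi$ as a product of $k$ operators. Each acts as the identity on the factors of the other blocks, and is one of the following:

- for a singleton block, $\sum_iP_i$, of norm at most $q$;
- at the start of a larger block, $v\mapsto\sum_ie_i\otimes P_iv$, of norm $\|\sum_iP_i^2\|^{1/2}\le\sqrt q$;
- in the middle of a block, $\sum_ie_ie_i^T\otimes P_i$, of norm at most $1$;
- at the end of a block, the adjoint of the starting operator.

Each block contributes a factor of at most $q$, which proves the claim.

Now apply (10) to $q$ scalar coefficients $M_1=\dots=M_q=1$. In that case $W_\pi=q^{|\pi|}$ and $\Delta=\Gamma^T\Gamma-pI_q$, where $\Gamma$ is a standard Gaussian $p\times q$ matrix. Comparing the two expansions term by term gives
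$$\mathbb E\|\Delta\|^k\le\mathbb E\operatorname{tr}\Delta^k\le r\,\mathbb E\operatorname{tr}(\Gamma^T\Gamma-pI)^k\le rq\,\mathbb E\|\Gamma^T\Gamma-pI\|^k .$$

By Vershynin (2018, Theorem 4.6.1), with probability at least $1-2e^{-u^2}$,
$$\|\Gamma^T\Gamma-pI\|\le C\big(\sqrt p\,(\sqrt q+u)+(\sqrt q+u)^2\big).$$
Integrating this tail bound shows that the $L^{2q}$ norm of the left side is at most $C\sqrt{pq}$. Since $rq\le4^q$, we obtain $(\mathbb E\|\Delta\|^k)^{1/k}\le2C\sqrt{c_0}\,p$. This is at most $p/4$ for small $c_0$, and Markov's inequality finishes the proof. □

### A.3 Putting pieces together

For fixed $Z$ and $\delta=16^{-j}$, take $M_i$ from Section A.1 and put $K=pI+\Delta$. By (9), for $u=(u_1,\dots,u_m)\in\mathbb R^N$,
$$u^TKu=\Big\|\sum_i\beta_i(M_iu_i)^T\Big\|_F^2+p\sum_iu_i^TG_iu_i.\tag{11}$$
Thus $0\preceq K\preceq(\|B\|^2+p)I$.

By Lemma A.1, $K\succeq(p/2)I$ with probability at least $1/2$. Hence $\det K$ is a polynomial in $B$, of degree at most $2N$, whose $L^2$ norm is at least $1$. Apply (8) with $\epsilon_j=j^{-2}2^{-4N^3}$. There are at most $2^{2N^3}$ profiles. So, except with probability $CN2^{-2N^3}$,
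$$\det K\ge\epsilon_j^{2N}\qquad\text{for all profiles and all }j\ge N^5 .$$

Gaussian concentration gives $\|A\|,\|B\|\le4m$, except with probability $2e^{-2m^2}$. A square Gaussian matrix of order $n$ satisfies $\mathbb P(\sigma_{\min}\le\epsilon)\le C\epsilon\sqrt n$ (Edelman, 1988). Applying this to $n$ rows of $A$ gives $\sigma_{\min}(A)\ge4^{-m^2}$, except with probability $C\sqrt m\,4^{-m^2}$. The failure probabilities sum to at most $2^{-m^2}$.

On the remaining event, for all profiles and all $j\ge N^5$,
$$\frac{16m^3}{\lambda_{\min}(K)}\le16m^3(17m^2)^N\epsilon_j^{-2N}\le j^{4N}2^{9N^4}\le2^j=\delta^{-1/4}.\tag{12}$$

Finally, let $s\in\mathbb R^N$ be arbitrary. Put $Y=Y_{Z,s}$ and $u_i=G_i^{-1/2}s_i$. Then $M_iu_i=\Sigma^{1/2}Z_i^Ts_i$ and
$$\|u\|^2=\|s\|^2+\|Y\Sigma^{1/2}\|_F^2 .$$
By (11), $B=B\Pi$ and $\Sigma\preceq q\delta^{-2}I$,
$$u^TKu=\|BY\Sigma^{1/2}\|_F^2+p\|s\|^2\le16m^3\big(\delta^{-2}\|\Pi Y\|_F^2+\|s\|^2\big).$$
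Together with (12), this gives
$$\|Y\Sigma^{1/2}\|_F^2\le\delta^{-1/4}\big(\|s\|^2+\delta^{-2}\|\Pi Y\|_F^2\big).$$
Since $Y^TY\preceq\|Y\Sigma^{1/2}\|_F^2\,\Sigma^{-1}$, condition (B2) follows. □

## B Proof of Theorem 4.3 (Unique recovery under piecewise monotone links)

### B.1 Near collisions are nearly parallel

Let $\mathcal C=\{(s,t)\in\mathcal D^2:f(s)=f(t)\}$, and let $\mathcal C_\epsilon$ be its closed $\epsilon$-neighborhood in the maximum norm. The set $\mathcal C$ is a union of at most $\ell^2$ graphs of monotone partial functions. Each graph meets at most $2(8m/\epsilon+2)$ cells of a grid of mesh $\epsilon$. Thus
$$\mathrm{area}(\mathcal C_\epsilon)\le180m\ell^2\epsilon\qquad(\epsilon\le1).$$

Write $\|x\wedge x'\|$ for the area of the parallelogram spanned by $x$ and $x'$, and put $\epsilon_b=2^{-(m+1)b-N^3}$. We claim that, outside an event of probability $2^{-m^2}$, the following holds whenever $\|A\|\le4m$. For all $b\ge1$, all $x,x'\in\mathcal X$ and all permutations $\pi$,
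$$(a_{\pi(i)}^Tx,\ a_i^Tx')\in\mathcal C_{\epsilon_b}\ \text{ for all }i\quad\Longrightarrow\quad\|x\wedge x'\|\le2^{-b}.\tag{13}$$

Fix $b$ and write $\epsilon=\epsilon_b$. The sphere has an $\epsilon$-net of size at most $2n(3/\epsilon)^{n-1}$, and the shell has one of size at most $(3/\epsilon)^n$. In both cases there are at most $4n^2(3/\epsilon)^{m-1}$ pairs of net points.

A violation of (13) gives a pair of net points $x_0,x_0'$ with $\|x_0\wedge x_0'\|\ge2^{-b-1}$ and
$$(a_{\pi(i)}^Tx_0,\ a_i^Tx_0')\in\mathcal C_{5m\epsilon}\quad\text{for all }i.$$
The Gaussian vector $(Ax_0,Ax_0')\in\mathbb R^{2m}$ has density at most $2^{bm}$. After a permutation of coordinates, the displayed event is a product of $m$ planar sets, each of area at most $900N^2\epsilon$. The probability of a violation is therefore at most
$$m!\cdot4n^2(3/\epsilon)^{m-1}\big(900N^2\epsilon\,2^b\big)^m\le2^{CN\log N+bm}\,\epsilon\le2^{-b-m^2}.$$
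Summing over $b$ proves the claim.

### B.2 The decoder

Let $F_1,\dots,F_m$ be the given preimages, and take $S_i=\bigcup_kF_k$ for every $i$. These lists have size at most $m\ell$. Since $m-n\ge(m-1)/2$, Theorem 4.2 applies with list size $m\ell$ and a bounded exponent. Its event includes $\|A\|\le4m$.

Run it with the largest $\delta$ that is admissible for this list size and satisfies $10m\sqrt\delta\le\epsilon_b$. Accept an output $\hat x$ if it passes two tests:

1. It lies within $\sqrt\delta$ of $\mathcal X$.
2. There is a perfect matching in the bipartite graph that joins $i$ to $k$ when $\mathrm{dist}(a_i^T\hat x,F_k)$, computed to accuracy $\delta$, is at most $5m\sqrt\delta$.

An output within $\sqrt\delta$ of $x$ passes both tests. Conversely, let $\hat x$ be accepted, and let $x'\in\mathcal X$ be within $\sqrt\delta$ of it. Each $a_i^Tx'$ is then within $10m\sqrt\delta$ of its matched preimage, so (13) applies.

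Both $x$ and $x'$ have norm at least $1/4$. Hence $\hat x/\|\hat x\|$ is within $C2^{-b}$ of $x/\|x\|$ or of its negative. Increasing $b$ by a constant finishes the proof. □

## C Proof of Theorem 4.4 (Unlabeled sensing at the identifiability threshold)

We first make the uniqueness theorem of Unnikrishnan et al. quantitative. Fix a permutation matrix $P$, and let $\rho\le m$ be the generic rank of $[A,-PA]$. Some $\rho\times\rho$ minor is a nonzero integer polynomial in the entries of $A$. Its Gaussian $L^2$ norm is at least $1$, as the Hermite coefficient of a monomial of top degree shows.

Apply (8) with $d=m$ and $\epsilon=2^{-m^2}$. Except with probability $Cm\cdot m!\,2^{-m^2}$, the chosen minor is at least $2^{-m^3}$ in absolute value for every $P$. If also $\|A\|\le4m$, every nonzero singular value of $[A,-PA]$ is at least $2^{-m^3}(8m)^{-m}\ge2^{-2m^3}$.

By the theorem quoted in Section 4.5, the kernel of $[A,-PA]$ almost surely lies in $\{(v,v):v\in\mathbb R^n\}$. Consequently,
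$$\|x-x'\|\le2^{2m^3+1}\|Ax-PAx'\|\qquad\text{for all }x,\ x',\ P.\tag{14}$$

Let $y$ be the observed vector. Apply Theorem 4.2 with $\ell=m$ and $S_i=\{y_1,\dots,y_m\}$. Among the outputs, choose $\hat x$ to minimize the Euclidean distance, computed to accuracy $\delta$, between the sorted versions of $A\hat x$ and $y$. Some output is within $\sqrt\delta$ of $x$. Therefore $\|Ax-PA\hat x\|\le5m\sqrt\delta$ for some $P$.

By (14), $\|x-\hat x\|\le2^{-b}$ for an admissible $\delta$ with $\log(1/\delta)=O(b+m^{10})$. The running time is polynomial because $m/(m-n)\le2$. The total failure probability is at most $(1+Cm\cdot m!)2^{-m^2}\le2^{-m}$. □
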